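# Sharp Error Rates for Adaptive Quadrature in Generalized Linear Mixed Models at Every Order and Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error of adaptive Gauss–Hermite quadrature in generalized linear mixed models jointly in the number of quadrature points $k$ and the effective group size $\kappa$. We prove that the relative error is at most $C(1+c\sqrt{\kappa/k})^{-2\lfloor (k+2)/3\rfloor}$, with constants free of both. For the standard logistic, count and proportional hazards models, the bound holds for every dataset and any number of groups. We prove a matching lower bound, and identify the exact constant in the base, for skewed one-dimensional integrands when $k$ is small relative to $\kappa$. For survival models with Gamma frailties, the bound is sharp up to its constants for all $k$ and $\kappa$. In those models, with $M$ groups of fixed size, we locate the sharp threshold for $k$ above which the approximate maximum likelihood estimator is efficient. It is of order $(\log M)^2$, and a previously recommended choice of order $\log M$ gives an estimator that converges more slowly than every power of $M$.

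## 1 Introduction

The likelihood of a generalized linear mixed model (GLMM) is a product of low-dimensional integrals, one for each of $M$ groups. These are routinely approximated by adaptive Gauss–Hermite quadrature (AQ; Naylor and Smith, 1982), which centres a $k$-point rule at the mode of each integrand and scales it by the curvature. The analyst must choose $k$, and so needs to know how the error depends on it.

The known rates for AQ hold $k$ fixed. Write $r(k)=\lfloor (k+2)/3\rfloor$. Jin and Andersson (2020) obtained the rate $m^{-r(k)}$ for deterministic integrands that concentrate with $m$, and Bilodeau et al. (2024) proved its stochastic counterpart. For GLMMs with group sizes $m_i$, Stringer and Bilodeau (2022, Theorem 2) bound the error in the log-likelihood by $C\sum_i m_i^{-r(k)}$. Their bound holds near a fixed parameter, with probability tending to one as every $m_i\to\infty$, for fixed $M$ and $k$. From it they derive the recommendation $k(M,m)=\lceil (3/2)\log_m M-2\rceil$, where $m=\min_i m_i$. However, $C$ depends on $k$ in an unknown way. The theorem therefore does not say what adding points achieves on a given dataset, nor whether $k(M,m)$ suffices as $M$ grows.

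We make two contributions. First, we determine the joint dependence of the error on $k$ and the group size. With $\kappa_i$ an effective group size computed from the Hessian that AQ already uses, we prove (Theorem 1) that

$$|\log\widetilde\pi^{\mathtt{AQ}}(\boldsymbol y;\boldsymbol\theta)-\log\pi(\boldsymbol y;\boldsymbol\theta)|\le C\sum_{i=1}^M\Big(1+c\sqrt{\kappa_i/k}\Big)^{-2r(k)}$$

for all $M$, $k$ and $\boldsymbol y$ in the standard models. Each term behaves like $(Ck/\kappa_i)^{r(k)}$ for $k\ll\kappa_i$ and like $\exp(-c\sqrt{k\kappa_i})$ for $k\gg\kappa_i$. Lower bounds show that this shape cannot be improved (Theorems 2 and 3).

Second, we determine how many points are needed (Corollary 1), and show in a survival model that too few points destroy the root-$M$ rate of the estimator (Theorem 4). The resulting rule is:

> To keep the relative error below $e^{-\Lambda}$ in a group of effective size $\kappa$, it is sufficient, and in general necessary, that the number of points be of order
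> $$k^*(\Lambda,\kappa):=\frac{\Lambda}{\log(2+\kappa/\Lambda)}+\frac{\Lambda^2}{\kappa}.$$

## 2 Preliminaries

### 2.1 Generalized Linear Mixed Models

Group $i\in[M]$ has responses $\boldsymbol y_i=(y_{ij})_{j\in[m_i]}$ and a random effect $U_i\in\mathbb R^p$. Given $U_i$, the responses are independent with linear predictors $x_{ij}^{\mathrm T}\beta+v_{ij}^{\mathrm T}U_i$. Groups are independent, and $\boldsymbol\theta$ collects all parameters. With $\pi_i(\boldsymbol y_i,U;\boldsymbol\theta)$ the joint density, the marginal likelihood is

$$\pi(\boldsymbol y;\boldsymbol\theta)=\prod_{i=1}^M\pi_i(\boldsymbol y_i;\boldsymbol\theta),\qquad \pi_i(\boldsymbol y_i;\boldsymbol\theta)=\int\pi_i(\boldsymbol y_i,U;\boldsymbol\theta)\,\mathrm dU.$$

### 2.2 Adaptive Gauss–Hermite Quadrature

Fix a group, its data and $\boldsymbol\theta$, and let $\ell(U)=\log\pi_i(\boldsymbol y_i,U;\boldsymbol\theta)$. Suppose that $\ell$ has a maximizer $\widehat U$ at which $H=-\partial^2\ell(\widehat U)$ is positive definite, and let $LL^{\mathrm T}=H^{-1}$. The standardized integrand and its ratio to the Gaussian kernel are

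$$f(z)=\exp\{\ell(\widehat U+Lz)-\ell(\widehat U)\},\qquad F(z)=f(z)e^{|z|^2/2}.$$

Let $I$ denote expectation under $\mathrm N(0,\mathrm{Id}_p)$. Let $Q_k$ be the product Gauss–Hermite rule for this distribution with $k$ points per coordinate, and put $\Delta_k=I-Q_k$. Then $\pi_i(\boldsymbol y_i;\boldsymbol\theta)=(2\pi)^{p/2}|\det L|\,e^{\ell(\widehat U)}I(F)$. The approximation $\widetilde\pi_i^{\mathtt{AQ}}$ replaces $I(F)$ by $Q_k(F)$, and $\widetilde\pi^{\mathtt{AQ}}=\prod_i\widetilde\pi_i^{\mathtt{AQ}}$. We study

$$\mathcal E_k=1-\frac{\widetilde\pi_i^{\mathtt{AQ}}(\boldsymbol y_i;\boldsymbol\theta)}{\pi_i(\boldsymbol y_i;\boldsymbol\theta)}=\frac{\Delta_k(F)}{I(F)},\qquad \overline{\mathcal E}_k=\sup_{j\ge k}|\mathcal E_j|.$$

A signed error can vanish by accident at one order, so lower bounds are stated for $\overline{\mathcal E}_k$, the accuracy guaranteed by using at least $k$ points. Our rate is

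$$\Psi_c(k,\kappa)=\big(1+c\sqrt{\kappa/k}\big)^{-2r(k)}.$$

### 2.3 Effective Group Size

Assumptions 1–3 of Appendix A describe $f$ through a number $\kappa\ge\kappa_0>0$, which we call the effective group size. In the common GLMMs they hold automatically, with an explicit $\kappa$.

Call $\ell$ *regular* if

$$\ell(U)=\sum_j\varphi_j(v_j^{\mathrm T}U)-\tfrac12U^{\mathrm T}\Omega U,$$

where the sum is finite, $v_j\neq0$, $\Omega$ is positive semidefinite, and each $w_j=-\varphi_j''$ is nonnegative on $\mathbb R$, is holomorphic near $\{|\operatorname{Im}\zeta|\le1\}$, and satisfies

$$w_j(\eta+t)\le e^{|t|}w_j(\eta),\qquad |w_j(\eta+\mathrm is)|\le\tfrac32w_j(\eta)\qquad(\eta,t\in\mathbb R,\ s\in[-1,1]).\tag{1}$$

The first inequality is the generalized self-concordance of Bach (2010).

**Proposition 1.** *Let $\ell$ be regular, and suppose that $\kappa:=1/\max_jv_j^{\mathrm T}H^{-1}v_j\ge\kappa_0$. Then Assumptions 1–3 hold with constants depending only on $p$ and $\kappa_0$.*

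Condition (1) is preserved by translation and positive multiples. It holds for $e^{\pm\eta}$. It also holds for $e^\eta/(1+e^\eta)^2$, whose modulus at $\eta+\mathrm is$ is $1/(2\cosh\eta+2\cos s)$. Hence Proposition 1 covers logistic responses, Poisson, negative binomial and Gamma responses with log link, and right-censored parametric proportional hazards responses. The random effects may be Gaussian or log-Gamma.

For a random intercept, $\kappa=H$. For $\mathrm N(0,\Sigma)$ random effects, $\kappa\ge1/\max_jv_j^{\mathrm T}\Sigma v_j$, whatever the data and $\beta$.

## 3 Theoretical Guarantees

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and the constants in the assumptions. Proofs are in Appendix B.

### 3.1 Approximation Error at Every Order

**Theorem 1.**

(a) *Under Assumption 1 of order $2r(k)+2$ and Assumption 2,*
$$|\mathcal E_k|\le(Ck/\kappa)^{r(k)}\qquad\text{whenever }k\le\kappa/(256p).$$

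(b) *Under Assumptions 1–3, $|\mathcal E_k|\le C\,\Psi_c(k,\kappa)$ for every $k\ge1$.*

(c) *If each group has a regular log-integrand with effective size $\kappa_i\ge\kappa_0$, then*
$$|\log\widetilde\pi^{\mathtt{AQ}}(\boldsymbol y;\boldsymbol\theta)-\log\pi(\boldsymbol y;\boldsymbol\theta)|\le C\sum_{i=1}^M\Psi_c(k,\kappa_i).$$
*Here $c$ and $C$ depend only on $p$ and $\kappa_0$, and not on $k$, $M$, $(m_i)$, $\boldsymbol y$ or $\boldsymbol\theta$.*

**Remark 1.** The conditions of Stringer and Bilodeau (2022) give Assumptions 1 and 2 with $\kappa_i\asymp m_i$, with probability tending to one (Appendix A). Their Theorem 2 for the product rule is thus the fixed-$k$ case of (a). For fixed $k$ and large $\kappa$, our proof applies to any symmetric rule exact to total degree $2k-1$, with a constant depending on the rule. ◁

**Remark 2.** With Gaussian random effects and bounded $v_{ij}$, part (c) holds uniformly over all $\beta$ and all bounded $\Sigma$. It includes groups with one observation and binary groups whose responses all agree. ◁

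### 3.2 Matching Lower Bounds

For $p=1$, let $\gamma=\ell'''(\widehat U)/H^{3/2}$ be the standardized third derivative. Skewness at its natural scale forces the error to be as large as Theorem 1 permits.

**Theorem 2.** *Let $p=1$, let Assumptions 1–3 hold, and suppose that $\gamma^2\kappa\ge s_0>0$. Constants may also depend on $s_0$.*

(a) *There is $c>0$ such that $\overline{\mathcal E}_k\ge(ck/\kappa)^{r(k)}$ whenever $k\le c\kappa$.*

(b) *If $k\to\infty$ and $k/\kappa\to0$, then, uniformly over such integrands,*
$$\overline{\mathcal E}_k=\Big\{(1+o(1))\,\frac{\gamma^2k}{16e}\Big\}^{r(k)}.$$

**Remark 3.** This is a statement about each integrand, not a worst case over a class. For Poisson or proportional hazards responses with a $\mathrm N(0,\sigma^2)$ intercept, $\gamma^2\kappa=\{1-1/(\sigma^2H)\}^2$. The theorem therefore applies to every such group with $H\ge2/\sigma^2$. ◁

### 3.3 Selecting $k$

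**Corollary 1.** *Let $\Lambda\ge1$. Under Assumptions 1–3, $\overline{\mathcal E}_k\le e^{-\Lambda}$ whenever $k\ge Ck^*(\Lambda,\kappa)$. In the Gamma frailty model of Section 5, $\overline{\mathcal E}_k\le e^{-\Lambda}$ implies $k\ge ck^*(\Lambda,\kappa)$.*

The criterion of Stringer and Bilodeau (2022) is a per-group error of $M^{-1/2}$, that is, $\Lambda=\frac12\log M$. In a regular model, taking $\Lambda=2\log M$ makes the error in the entire log-likelihood $O(1/M)$. So $O((\log M)^2)$ points suffice whatever the group sizes.

## 4 Comparison to Previous Results and Recommendations

Bilodeau et al. (2024, Theorem 1) require $\max(4,2k)$ derivatives, where Theorem 1(a) requires $2r(k)+2$. Bilodeau et al. (2026) extend the stochastic rate to likelihoods and estimators in two-level mixed models, again at fixed order. Our proof of (a) uses the degree counting of Jin and Andersson (2020), combined with a Cauchy estimate that controls all orders at once.

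For a fixed integrand analytic in a strip, convergence at the rate $e^{-c\sqrt k}$ is classical (Hille, 1940; Barrett, 1961; see also Wang and Zhang, 2023). Goda et al. (2024) give worst-case lower bounds of this form. Our Lemma 4 is a version of the classical upper bound with its constants tracked. On its own, it is informative for our integrands only when $k\gtrsim\kappa$.

Nicosia (2026) lets the order of AQ grow at fixed group size. He shows that, near a flat mode, uniform convergence is equivalent to $kH\to\infty$, and that the estimator can otherwise be inconsistent. We keep the curvature bounded below and obtain rates. Griebel et al. (2019) convert error rates for non-adaptive rules into sufficient numbers of points, whereas our choices of $k$ are also shown to be necessary.

The recommendation $k(M,m)$ treats the constant in front of $m^{-r(k)}$ as one. By Theorem 2, that constant grows like $(ck)^{k/3}$, although the denominator $16e\approx43$ delays the growth. Suppose that Theorem 2 applies with $\kappa\asymp m$, that $m/\log M\to\infty$, and that $\log M/\log m\to\infty$. Substituting $k\sim a\log M/\log(m/\log M)$ gives $\log\overline{\mathcal E}_k\sim-(a/3)\log M$. The least $k$ with $\overline{\mathcal E}_k\le M^{-1/2}$ is therefore asymptotic to

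$$\frac{3\log M}{2\log(m/\log M)}.$$

In this range, $k(M,m)$ is correct to first order exactly when $\log\log M=o(\log m)$. The next section shows that for fixed $m$ it can be of the wrong order.

## 5 Application to Survival Models with Gamma Frailties

### 5.1 Error in the Likelihood

Stringer and Bilodeau (2022, Section 5.2) apply AQ to a Weibull proportional hazards model in which $e^{U_i}$ is Gamma distributed, with shape and rate $\nu$. If group $i$ has $d_i$ events and total cumulative hazard $a_i$ at $U=0$, then

$$\ell(U)=(d_i+\nu)U-(a_i+\nu)e^U+\text{const}.$$

This is regular, with $\kappa=d_i+\nu$ and $\gamma^2\kappa=1$. The standardized integrand depends only on $\kappa$, so we write $\mathcal E_k(\kappa)$.

**Theorem 3.**

(a) *There are $c,C$ depending only on $\kappa_0$ such that, for all $k\ge1$ and $\kappa\ge\kappa_0$,*
$$\Psi_C(k,\kappa)\le\overline{\mathcal E}_k(\kappa)\le C\,\Psi_c(k,\kappa).$$

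(b) *As $k\to\infty$, uniformly for $\kappa$ in compact subsets of $(0,\infty)$, both $\mathcal E_k(\kappa)$ and $-\partial_\kappa\mathcal E_k(\kappa)$ are positive and of the form $\exp\{-(2+o(1))\sqrt{k\kappa}\}$.*

### 5.2 Error in the Estimator

Let the groups be i.i.d. from this model, with fixed size $m$ and true parameter $\boldsymbol\theta^*$, one of whose coordinates is $\nu^*$. We assume the classical conditions on the exact log-likelihood of one group. It is twice continuously differentiable near $\boldsymbol\theta^*$, and its Hessian has an integrable envelope there. At $\boldsymbol\theta^*$, the score has mean zero and a positive definite covariance $\mathcal I$ equal to minus the expected Hessian.

Let $\widehat{\boldsymbol\theta}$ be a consistent root of the exact score. Let $d_*$ be the smallest event count that has positive probability, and put $\kappa_*=d_*+\nu^*$.

**Theorem 4.** *Let $k=k_M\to\infty$ as $M\to\infty$. Then $\widetilde\pi^{\mathtt{AQ}}$ has a consistent sequence of local maximizers, and every consistent sequence $\widetilde{\boldsymbol\theta}$ of its stationary points satisfies*
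$$|\widetilde{\boldsymbol\theta}-\widehat{\boldsymbol\theta}|=\exp\{-(2+o_p(1))\sqrt{k\kappa_*}\}.$$
*Consequently, for every $\varepsilon>0$,*
$$k\ge(1+\varepsilon)\frac{(\log M)^2}{16\kappa_*}\ \Longrightarrow\ \sqrt M\,|\widetilde{\boldsymbol\theta}-\widehat{\boldsymbol\theta}|\xrightarrow{p}0,$$
$$k\le(1-\varepsilon)\frac{(\log M)^2}{16\kappa_*}\ \Longrightarrow\ \sqrt M\,|\widetilde{\boldsymbol\theta}-\boldsymbol\theta^*|\xrightarrow{p}\infty.$$

**Remark 4.** For fixed $m\ge2$ and $k=k(M,m)$, it follows that $M^a|\widetilde{\boldsymbol\theta}-\boldsymbol\theta^*|\xrightarrow{p}\infty$ for every $a>0$. If censoring allows groups with no events, then $\kappa_*=\nu^*$ and the threshold does not depend on $m$. ◁

## 6 Discussion

We have (a) extended the fixed-order rate for AQ to a finite-sample bound valid at every order, (b) shown that the bound is sharp, and (c) derived the number of points required for the likelihood and, in a frailty model, for the estimator.

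Some limitations remain. The constants in Theorem 1 are not optimized, and Theorem 4 is asymptotic, so it does not contradict the good performance of $k(M,m)$ reported at moderate $M$. For $k\gtrsim\kappa$, our lower bound is proved only for Gamma frailties. We have not proved it for the logistic and Poisson models with Gaussian random effects.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

W. Barrett. Convergence properties of Gaussian quadrature formulae. *The Computer Journal*, 3:272–277, 1961.

B. Bilodeau, A. Stringer, and Y. Tang. Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. *Journal of the American Statistical Association*, 119:690–700, 2024.

B. Bilodeau, A. Stringer, and Y. Tang. Asymptotics of numerical integration for two-level mixed models. *Bernoulli*, 32:2594–2618, 2026.

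T. Goda, Y. Kazashi, and K. Tanaka. How sharp are error bounds? Lower bounds on quadrature worst-case errors for analytic functions, 2024. arXiv:2401.07196.

M. Griebel, F. Heiss, J. Oettershagen, and C. Weiser. Maximum approximated likelihood estimation, 2019. arXiv:1908.04110.

E. Hille. Contributions to the theory of Hermitian series II. *Transactions of the American Mathematical Society*, 47:80–94, 1940.

J. Indritz. An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society*, 12:981–983, 1961.

S. Jin and B. Andersson. A note on the accuracy of adaptive Gauss–Hermite quadrature. *Biometrika*, 107:737–744, 2020.

J. Naylor and A. F. M. Smith. Applications of a method for the efficient computation of posterior distributions. *Applied Statistics*, 31:214–225, 1982.

A. Nicosia. Inconsistent likelihood maximization by adaptive quadrature at vanishing curvature, 2026. arXiv:2612.37282.

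A. Stringer and B. Bilodeau. Fitting generalized linear mixed models using adaptive quadrature, 2022. arXiv:2202.07864v1.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

H. Wang and L. Zhang. Convergence analysis of Hermite approximations for analytic functions, 2023. arXiv:2312.07940.

## A Assumptions

Fix $A,b,\kappa_0>0$. Let $\kappa\ge\kappa_0$ and $\mathcal B=\{z\in\mathbb R^p:|z|\le\sqrt\kappa/8\}$.

**Assumption 1 (of order $t\ge4$).** *The function $\log f$ is $C^t$ near $\mathcal B$. For all $z\in\mathcal B$, unit vectors $u$ and $3\le j\le t$, the directional derivatives satisfy $|\partial_u^j\log f(z)|\le j!\,\kappa^{1-j/2}$.*

**Assumption 2.** *$\int_{\mathcal B^c}f\le Ae^{-b\kappa}$.*

**Assumption 3.** *Assumption 1 holds to every order, and $\sup_{\mathcal B^c}f\le Ae^{-b\kappa}$. Moreover, $f$ is holomorphic near the tube $\{x+\mathrm iy:|y|\le b\sqrt\kappa\}$, on which $|f(x+\mathrm iy)|\le\exp(A\kappa-2b\sqrt\kappa|x|)$.*

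To justify Remark 1, we read the conditions of Stringer and Bilodeau (2022) with the group size $m$ as the sample size, and with separation imposed on the conditional likelihood. They provide a ball of fixed radius whose centre is close to $\widehat U$. On this ball, the derivatives of $\ell$ are $O(m)$, the eigenvalues of $-\partial^2\ell$ are of order $m$, and the random effects density is bounded below. Outside it, the conditional likelihood is at most $e^{-cm}$ times its value at the centre.

Since $\|L\|=O(m^{-1/2})$, Assumption 1 holds with $\kappa=c'm$ for small $c'$. Inside the ball, $f(z)\le e^{-c|z|^2}$. The region outside contributes $O(m^{p/2}e^{-cm})$ to $\int f$. This gives Assumption 2, uniformly in $\boldsymbol\theta$ when their conditions are uniform.

## B Proofs

### B.1 Two Lemmas on Gauss–Hermite Quadrature

We use these standard facts for $p=1$ (Szegő, 1975). The nodes of $Q_k$ are the zeros of the monic Hermite polynomial $\mathrm{He}_k$. The orthonormal polynomials $h_n=\mathrm{He}_n/\sqrt{n!}$ satisfy $\sqrt{n+1}\,h_{n+1}=zh_n-\sqrt n\,h_{n-1}$, which confines the nodes to $|z|\le2\sqrt{k-1}$. The rule is symmetric, has positive weights, and is exact to degree $2k-1$. In particular, $\Delta_k(z^{2k})=\Delta_k(\mathrm{He}_k^2)=k!$.

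**Lemma 1.** *For $p=1$ we have $\Delta_k(z^{2n})\ge0$. If $n\le N$ and $\rho^2\ge8N$, then*
$$\Delta_k(z^{2n})\le2\,k!\,\rho^{2n-2k}e^{8N^2/\rho^2}.$$
*For any $p$, we have $Q_k(W)\le I(W)$ whenever $W$ is a power series in $z_1^2,\dots,z_p^2$ with nonnegative coefficients. Also, $Q_k(e^{|z|^2/2})\le(4ek)^{p/2}$.*

*Proof.* The function $\rho\mapsto\mathrm{He}_j(\rho)\mathrm{He}_{j+1}(\rho)\,(Q_{j+1}-Q_j)\{(\rho-z)^{-1}\}$ is a polynomial. By exactness it tends to $j!$ at infinity, so it is constant. Hence, for $\rho^2>4j$,

$$\sum_n(Q_{j+1}-Q_j)(z^{2n})\,\rho^{-2n}=j!\,\rho^{-2j}\prod_{l=1}^j(1-\xi_l^2/\rho^2)^{-1},$$

where $\xi_l\le2\sqrt j$ are the positive zeros of $\mathrm{He}_j\mathrm{He}_{j+1}$. All coefficients are therefore nonnegative. For $j\le N$ and $\rho^2\ge 8N$, each term on the left is at most $j!\rho^{-2j}e^{8N^2/\rho^2}$. Summing over $k\le j\le n$, and using $Q_{n+1}(z^{2n})=I(z^{2n})$, proves the first two claims.

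The third follows monomial by monomial. For the last, each univariate node satisfies $e^{z^2/2}\le e^{1/2}e^{(1-1/(4k))z^2/2}$, and the right side has Gaussian expectation $\sqrt{4ek}$. □

The next lemma says that the quadrature errors of a polynomial control its growth. It drives the lower bound in Theorem 2.

**Lemma 2.** *Let $P$ be a univariate polynomial of degree at most $2N+1$, and let $\rho^2\ge20N$. Then*
$$\Big|\frac{P(\rho)+P(-\rho)}2-P(0)\Big|\le2\sum_{n=1}^N|\Delta_n(P)|\frac{\rho^{2n}}{n!}.$$

*Proof.* Write the even part of $P$ as $I(P)+\sum_{n=1}^Na_n(h_n^2-1)$. Then

$$\Delta_j(P)=a_j+\sum_{n>j}a_n\{1-Q_j(h_n^2)\}.$$

At a node of $Q_j$ we have $h_j=0$, and the recurrence gives $|h_{n+1}|\le2|h_n|+|h_{n-1}|$ for $n\ge j$. Thus $|h_n|\le3^{n-j-1}|h_{j-1}|$ there for $n>j$. Since $Q_j(h_{j-1}^2)=1$, it follows that $|1-Q_j(h_n^2)|\le9^{n-j-1}$.

Put $\omega_n=\rho^{2n}/n!$, so that $\omega_j\le20^{j-n}\omega_n$ for $j\le n\le N$. Because $\sum_{l\ge1}9^{l-1}20^{-l}=1/11$,

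$$\sum_j|a_j|\omega_j\le\sum_j|\Delta_j(P)|\omega_j+\tfrac1{11}\sum_n|a_n|\omega_n.$$

The zeros of $h_n$ are symmetric and smaller than $|\rho|$, so $0\le h_n(\rho)^2\le\omega_n$ and $|h_n(\rho)^2-1|\le\omega_n$. Finally, $I(P)-P(0)=\Delta_1(P)$ and $\omega_1\ge20$. The claim follows, with constant $11/10+1/20<2$. □

### B.2 Proof of Theorem 1(a) and (b)

On $\mathcal B$, let $R=\log F$. Its derivatives of order at most two vanish at zero, so Assumption 1 gives $|R|\le|z|^2/8$ there. Together with Assumption 2, this yields

$$c\le I(F)\le C.\tag{2}$$

Let $R_j$ be the homogeneous Taylor term of $R$ of degree $j$, so that $|R_j(z)|\le|z|^j\kappa^{1-j/2}$. For an integer $J\ge1$, define

$$G(s,z)=\exp\Big\{\sum_{j=3}^{2J+1}s^{j-2}R_j(z)\Big\}=\sum_{l\ge0}P_l(z)s^l,\qquad P=\sum_{l<2J}P_l.$$

The polynomial $P_l$ has degree at most $3l$ and the parity of $l$. Since $3(2r(k)-2)\le2k-2$, symmetry and exactness give

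$$\Delta_k(P_l)=0\quad\text{if $l$ is odd or $l<2r(k)$.}\tag{3}$$

**Lemma 3.** *Under Assumption 1 of order $2J+2$ and Assumption 2, there is a constant $C_0$, free of $J$, $k$ and $\kappa$, such that*
$$|\Delta_k(F)-\Delta_k(P)|\le(C_0J/\kappa)^J+Q_k(F\mathbf 1_{\mathcal B^c}).$$
*The last term vanishes if $k\le\kappa/(256p)$.*

*Proof.* On the complex circle $|s|=\sqrt\kappa/(4|z|)$ we have $|G(s,z)|\le e^{|z|^2/3}$. Cauchy's estimate gives, for all real $z$,

$$|P_l(z)|\le(4|z|/\sqrt\kappa)^le^{|z|^2/3}.$$

Put $W(z)=2(64|z|^2/\kappa)^Je^{|z|^2/3}$. Off $\mathcal B$ we have $(4|z|/\sqrt\kappa)^l\le2^{-l}(64|z|^2/\kappa)^J$ for $l<2J$, so $|P|\le W$.

On $\mathcal B$, summing over $l\ge2J$ gives $|G(1,z)-P(z)|\le2(16|z|^2/\kappa)^Je^{|z|^2/3}$. Both $R$ and $\log G(1,z)$ are at most $|z|^2/7$ there, so Taylor's theorem gives

$$|F(z)-G(1,z)|\le|z|^{2J+2}\kappa^{-J}e^{|z|^2/7}\le2(|z|^2/\kappa)^Je^{|z|^2/3}.$$

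Hence $|F\mathbf 1_{\mathcal B}-P|\le W$ on $\mathbb R^p$. By Lemma 1,

$$Q_k(W)\le I(W)\le2\cdot3^{p/2}\{192(p+2J)/\kappa\}^J.$$

Also $I(F\mathbf 1_{\mathcal B^c})\le Ae^{-b\kappa}\le A\{J/(b\kappa)\}^J$. These bounds prove the inequality. The last claim holds because the nodes satisfy $|z|^2\le4pk$. □

**Lemma 4.** *Let $0<\varepsilon\le1$ and $\rho\ge\rho_0>0$. Suppose that $h$ is holomorphic near $\{x+\mathrm iy:|y|\le\rho\}$, with $|h(x+\mathrm iy)|\le Ke^{-(1+\varepsilon)\rho|x|}$ on this tube. Then, with $C=C(p,\varepsilon,\rho_0)$,*
$$|\Delta_k(he^{|z|^2/2})|\le CK\exp\{5\rho^2-(2-\varepsilon)\rho\sqrt k\}.$$

*Proof.* Let $\psi_n$, $n\in\mathbb N_0^p$, be the orthonormal Hermite functions in $L^2(\mathbb R^p)$. Each is $e^{-|x|^2/2}$ times a polynomial of degree $n_l$ in $x_l$. They satisfy $(x_l-\partial_l)\psi_n=\sqrt{2(n_l+1)}\,\psi_{n+e_l}$ and $|\psi_n|\le1$ (Indritz, 1961). Cauchy–Schwarz with weights $1+x_l^2$ gives $\|\psi_n\|_1\le\prod_l\{\pi(n_l+3/2)\}^{1/2}$.

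The value $(x_l+\partial_l)^Nh(x)$ is the $N$th derivative at $\zeta=0$ of $e^{x_l\zeta+\zeta^2/2}h(x+\zeta e_l)$. By Cauchy's estimate on $|\zeta|=\rho$, its modulus is at most $KN!\rho^{-N}e^{3\rho^2-\varepsilon\rho|x|}$.

Let $c_n=\int h\psi_n$, $q=\max_ln_l$ and $u=\rho\sqrt{2q}$. If $q\ge8\rho^2$, integrate by parts $N=\lfloor u\rfloor\le q/2$ times in a maximizing coordinate. With Stirling's formula, this gives

$$|c_n|\le CKe^{3\rho^2}N!\,u^{-N}(1-N/q)^{-N/2}\le CKe^{5\rho^2}(1+u)e^{-u}.$$

If $q<8\rho^2$, the final bound still holds, since $|c_n|\le\|h\|_1\le CK$ and $u<4\rho^2$. So $h=\sum_nc_n\psi_n$ converges uniformly and in $L^1$.

Now $\Delta_k(\psi_ne^{|z|^2/2})$ vanishes for $q<2k$. Otherwise its modulus is at most $\|\psi_n\|_1+(4ek)^{p/2}\le Cq^{p/2}$. The error is therefore at most

$$CKe^{5\rho^2}\sum_{q\ge2k}q^{3p/2}(1+u)e^{-u}.$$

Extracting the factor $e^{-(1-\varepsilon/2)u}\le e^{-(2-\varepsilon)\rho\sqrt k}$ leaves a sum bounded in terms of $p$, $\varepsilon$ and $\rho_0$. □

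*Proof of Theorem 1(a).* Apply Lemma 3 with $J=r(k)$, together with (2) and (3). □

*Proof of Theorem 1(b).* Let $c_1=\min\{1/(256p),1/(4C_0)\}$. If $k\le c_1\kappa$, then $|\Delta_k(F)|\le(C_0k/\kappa)^{r(k)}$. This is at most $\Psi_c(k,\kappa)$ for $c\le1/(2\sqrt{C_0})$.

Since $r(k)\le k$, we have $\Psi_c(k,\kappa)\ge e^{-2c\sqrt{k\kappa}}$. It thus remains to prove $|\Delta_k(F)|\le Ce^{-c\sqrt{k\kappa}}$ for $k>c_1\kappa$. Lemma 4 with $\varepsilon=1$ and $\rho=b\sqrt\kappa$ gives

$$|\Delta_k(F)|\le C\exp\{(A+5b^2)\kappa-b\sqrt{k\kappa}\}.$$

This suffices for $k\ge C_1\kappa$, with $C_1$ large.

For $c_1\kappa<k<C_1\kappa$, take $J=\lceil c_1\kappa/3\rceil\le r(k)$. Then (3), Assumption 3 and Lemmas 1 and 3 give

$$|\Delta_k(F)|\le(C_0J/\kappa)^J+(4ek)^{p/2}Ae^{-b\kappa}\le Ce^{-c\kappa}.$$

Indeed, $C_0J/\kappa\le1/4$ if $c_1\kappa\ge3$, and otherwise $J=1$ and $\kappa\in[\kappa_0,3/c_1]$. As $\kappa\ge\sqrt{k\kappa/C_1}$ in this range, (2) completes the proof. □

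### B.3 Proof of Proposition 1 and Theorem 1(c)

Put $s_j=L^{\mathrm T}v_j$, $\eta_j=v_j^{\mathrm T}\widehat U$, $\widehat w_j=w_j(\eta_j)$ and $\Omega'=L^{\mathrm T}\Omega L$. Let $B_j(t)=\int_0^t(t-u)w_j(\eta_j+u)\,\mathrm du$. Then $|s_j|\le\kappa^{-1/2}$, and

$$-\log f(z)=\sum_jB_j(s_j^{\mathrm T}z)+\tfrac12z^{\mathrm T}\Omega'z,\qquad\sum_j\widehat w_js_js_j^{\mathrm T}+\Omega'=\mathrm{Id}_p.\tag{4}$$

*Derivatives.* For $|t|\le1/8$ and $n\ge3$, Cauchy's estimate on a unit circle and (1) give

$$|w_j^{(n-2)}(\eta_j+t)|\le\tfrac32e^{9/8}(n-2)!\,\widehat w_j\le n!\,\widehat w_j.$$

By (4), Assumption 1 holds to every order.

*Tails.* By (1),

$$\frac{\widehat w_jt^2}{2+|t|}\le\widehat w_j(e^{-|t|}-1+|t|)\le B_j(t)\le\tfrac12\widehat w_jt^2e^{|t|}.$$

Hence, for real $x$,

$$\frac{|x|^2}{2+|x|/\sqrt\kappa}\le-\log f(x)\le\tfrac12|x|^2e^{|x|/\sqrt\kappa}.\tag{5}$$

Off $\mathcal B$, the left side is at least $\sqrt\kappa|x|/17$. This gives Assumption 2 and the supremum bound in Assumption 3, with $b=1/272$. It also gives $f(x)\le\exp(\kappa/136-\sqrt\kappa|x|/17)$ for all $x$.

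*The tube.* If $|t|\ge1$, then $B_j(t)\ge w_j(\eta_j+t)\int_0^1ue^{-u}\,\mathrm du\ge w_j(\eta_j+t)/4$. So $w_j(\eta_j+t)\le e\widehat w_j+4B_j(t)$ for all real $t$. For real $|s|\le1/3$, Taylor's theorem and (1) then give

$$\operatorname{Re}B_j(t+\mathrm is)\ge B_j(t)-\tfrac34s^2w_j(\eta_j+t)\ge\tfrac12B_j(t)-3s^2\widehat w_j.$$

By (4), $|f(x+\mathrm iy)|\le f(x)^{1/2}e^{3|y|^2}$ for $|y|\le\sqrt\kappa/3$. This completes Assumption 3 and proves Proposition 1.

For Theorem 1(c), note that $Q_k(|z|^2)\le p$. The nodes with $|z|^2\le2p$ therefore carry weight at least $1/2$, and (5) gives $Q_k(F)\ge c$. By (2), $1-\mathcal E_k\ge c$, so $|\log(1-\mathcal E_k)|\le C|\mathcal E_k|$. Apply (b) and sum over the groups. □

### B.4 Proof of Theorem 2

By reflection, assume $\gamma>0$. Assumption 1 and the hypothesis give $\gamma\asymp\kappa^{-1/2}$. Consider any sequence of integrands and orders with $k/\kappa\to0$. Write

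$$r=r(k),\qquad\tau_k=\{\gamma^2k/(16e)\}^{r},\qquad N=6r,$$

and form $P$ with $J=2r$. Then $\deg P\le2N$. By Lemma 3, eventually

$$\max_{n\le N}|\Delta_n(F)-\Delta_n(P)|\le\tau_k(Ck/\kappa)^r.\tag{6}$$

The Taylor coefficients of $R$ are dominated in modulus by those of $\widehat R(z)=\gamma z^3/6+\sum_{j\ge4}z^j\kappa^{1-j/2}$. For $0<z\le\sqrt\kappa/2$, we have $\widehat R(z)=(\gamma z^3/6)\{1+O(z/\sqrt\kappa)\}$. The coefficients of $G(s,z)$ are dominated by those of $\exp\{s^{-2}\widehat R(sz)\}$. So Lemma 1 gives, for $\rho^2\ge8N$, $s\ge1$ and $s\rho\le\sqrt\kappa/2$,

$$\sum_{q\le l<4r}|\Delta_n(P_l)|\le2\,n!\,\rho^{-2n}s^{-q}\exp\{8N^2/\rho^2+s^{-2}\widehat R(s\rho)\}.\tag{7}$$

Take $\rho^2=Tk$ and $s=12r/(\gamma\rho^3)$, where $T\ge T_0$ and $T_0$ is a large constant. Then $s\rho/\sqrt\kappa=O(1/T)$ and $s^{-2}=O(T^3k/\kappa)$. Provided $s\ge1$,

$$\sum_{q\le l<4r}|\Delta_k(P_l)|\le2\,k!\,\rho^{6r-2k}\Big(\frac{e\gamma}{12r}\Big)^{2r}s^{2r-q}e^{O(k/T)}.\tag{8}$$

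*Upper bound when $k\to\infty$.* Use (8) with $q=2r$ and $T$ fixed. By Stirling's formula, its right side is $\tau_ke^{O(k/T)+o(k)}$. Since $T$ is arbitrary, (2), (3) and (6) give $|\mathcal E_k|\le\tau_ke^{o(k)}$.

The sequence was arbitrary, so $|\mathcal E_j|\le\tau_je^{o(k)}$ uniformly over $k\le j\le2k$. In this range $\tau_j\le e^2\tau_k$ eventually, because $(j/k)^r\le e^{j-k}\le e^{3(r(j)-r)+2}$ and $\gamma^2j\to0$.

For $j>2k$, note that $j\log(1+c\sqrt{\kappa/j})$ increases with $j$. Theorem 1(b) then gives $|\mathcal E_j|\le C(Ck/\kappa)^{2k/3}\le\tau_k$ eventually. Hence $\overline{\mathcal E}_k\le\tau_ke^{o(k)}$.

For the lower bound we may assume $k=3r$, since $\overline{\mathcal E}_k\ge\overline{\mathcal E}_{3r}$ and $\tau_{3r}\ge\tau_k$. Passing to subsequences leaves two cases.

*Lower bound when $k^5\le\kappa$.* The polynomial $P_{2r}$ has degree $2k$ and leading coefficient $(\gamma/6)^{2r}/(2r)!$. Therefore

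$$\Delta_k(P_{2r})=(\gamma/6)^{2r}\,k!/(2r)!\asymp\tau_k.$$

By (8) with $T=T_0k$ and $q=2r+2$, the later terms contribute $O(\tau_kk^{9/2}/\kappa)=o(\tau_k)$. With (2), (3) and (6), this gives $|\mathcal E_k|\ge c\tau_k$.

*Lower bound when $k^5>\kappa$.* Here $k\to\infty$. Put $\delta=(k/\kappa)^{1/3}$ and $\varepsilon=\delta^{1/4}+k^{-1/4}$. Since $1/\delta\le k^{4/3}$,

$$k\delta+\log k=o(\varepsilon^2k),\qquad\varepsilon\log(1/\delta)\to0.\tag{9}$$

Now define $\rho$ by $\gamma\rho^3/6=x:=\frac23ke^{3\varepsilon}$. Then $\rho/\sqrt\kappa\asymp k/\rho^2\asymp\delta$ and $x=2r(1+o(1))$. We have $G(1,\pm\rho)=e^{\pm x+O(k\delta)}$. Coefficient domination at $s=2$ gives

$$|G(1,\pm\rho)-P(\pm\rho)|\le2^{-4r}e^{\widehat R(2\rho)/4}=2^{-4r}e^{2x+O(k\delta)}\le e^{x-r/2}$$

eventually. Since $P(0)=1$, Lemma 2 yields

$$\sum_{n=1}^Nt_n\ge e^{x-O(k\delta+1)},\qquad t_n:=|\Delta_n(P)|\,\rho^{2n}/n!.$$

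Apply (7) with $s=1$, $q=0$ and $\rho e^{\pm\varepsilon}$ in place of $\rho$. This gives

$$t_n\le2\exp\{\mp2\varepsilon n+xe^{\pm3\varepsilon}+O(k\delta)\}.$$

Use the lower signs for $n\le k$ and the upper signs for $n\ge ke^{6\varepsilon}$. In both ranges, $t_n\le2e^{x-\varepsilon^2k+O(k\delta)}$. By (9) these terms are negligible in the sum, so some $n\in[k,ke^{6\varepsilon}]$ has $t_n\ge e^{2k/3-o(k)}$. For this $n$,

$$|\Delta_n(P)|\ge e^{2k/3-o(k)}\,k!\,\rho^{-2k}(k/\rho^2)^{n-k}\ge\tau_ke^{-o(k)}.$$

The last step uses $k!\ge(k/e)^k$, $\rho^3=4ke^{3\varepsilon}/\gamma$ and (9). By (2) and (6), $\overline{\mathcal E}_k\ge\tau_ke^{-o(k)}$.

This proves (b). It also shows that $\liminf(\kappa/k)\,\overline{\mathcal E}_k^{\,1/r}>0$ along every sequence with $k/\kappa\to0$. If (a) failed for every $c$, there would be such a sequence along which this quantity tends to zero. □

### B.5 Proof of Theorem 3

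The upper bound in (a) follows from Theorem 1(b) once the supremum over $j\ge k$ is controlled. Put $\chi_c(j)=j\log(1+c\sqrt{\kappa/j})$, which is increasing, and $k'=3r(k)\le3k$. For $j\ge k'$, we have $\Psi_c(j,\kappa)\le e^{-2\chi_c(j)/3}\le\Psi_c(k',\kappa)$. For $k\le j\le k'$, the same bound holds because $r(j)=r(k')$. Finally, $\Psi_c(k',\kappa)\le\Psi_{c/\sqrt3}(k,\kappa)$.

For the lower bounds, we write $f$ as a positive mixture of shifted Gaussians, each of which $Q_k$ underestimates, plus a remainder with smaller error.

*Step 1: deconvolution.* Let $\lambda=\sqrt\kappa$ and $s_j=\lambda+j/\lambda$, and let $\phi$ be the standard normal density. After reflection,

$$f(z)=\exp(\kappa-\lambda z-\kappa e^{-z/\lambda})=e^\kappa\sum_{j\ge0}\frac{(-\kappa)^j}{j!}e^{-s_jz}.$$

Define

$$\mu(x)=e^\kappa\sum_{j\ge0}\frac{(-\kappa)^j}{j!}e^{-s_j^2/2-s_jx}.$$

Termwise integration converges absolutely. It gives $f(z)=\int\phi(z-x)\mu(x)\,\mathrm dx$ for all complex $z$, and $\int\phi|\mu|\le e^{2\kappa}$.

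*Step 2: positivity.* We have $\mu(x)=e^{\kappa/2-\lambda x}S(\kappa e^{-1-x/\lambda})$, where

$$S(y)=\sum_{j\ge0}\frac{(-y)^j}{j!}e^{-j^2/(2\kappa)},\qquad S'(y)=-e^{-1/(2\kappa)}S(ye^{-1/\kappa}).$$

Let $g=-S'/S$, so that $S(0)=1$ and $0<g(0)<1$. Suppose that $S>0$ and $0<g<e$ on $[0,y)$ for some $y\le\kappa/e$. Then $S(y)\ge e^{-ey}>0$, and

$$0<g(y)=e^{-1/(2\kappa)}\exp\Big(\int_{ye^{-1/\kappa}}^yg\Big)<e^{ey/\kappa}\le e.$$

By continuity, these inequalities hold on all of $[0,\kappa/e]$. Hence $e^{-\kappa}\le S\le1$ there, and

$$e^{-\kappa/2-\lambda x}\le\mu(x)\le e^{\kappa/2-\lambda x}\qquad(x\ge0).\tag{10}$$

*Step 3: the remainder.* Let $h(z)=f(z)-\int_0^\infty\phi(z-x)\mu(x)\,\mathrm dx$, and write $z=u+\mathrm iv$ with $|v|\le3\lambda/2$. If $ux\le0$, then $|\phi(z-x)|\le\phi(x)e^{(v^2-u^2)/2}$.

For $u\ge0$, write $h$ as the integral over $x<0$ to get $|h(z)|\le e^{2\kappa+(v^2-u^2)/2}$. For $u\le0$, the same bound holds for $|h-f|$, while

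$$|f(z)|\le\exp\{\kappa+\lambda|u|-\kappa e^{|u|/\lambda}\cos(3/2)\}.$$

Since $\cos(3/2)>0$, we obtain $|h(z)|\le2e^{C\kappa-2\lambda|u|}$ throughout the strip. Let $V=\int f$. Lemma 4 with $\rho=3\lambda/2$ and $\varepsilon=1/3$ gives

$$V\mathcal E_k=\int_0^\infty\mu(x)T_k(x)\,\mathrm dx+O\big(e^{C\kappa-5\lambda\sqrt k/2}\big),\qquad T_k(x):=1-e^{-x^2/2}Q_k(e^{xz}).\tag{11}$$

Expanding $e^{xz}$ and using $0\le\Delta_k(z^{2n})\le I(z^{2n})$, together with exactness, shows that $0\le T_k(x)\le(x^2/2)^k/k!$. For $x\ge2\sqrt k$, Lemma 1 gives $1-T_k(x)\le\sqrt{4ek}\,e^{-(x-2\sqrt k)^2/2}$. So for each $\varepsilon>0$ and $k\ge k_\varepsilon$, we have $T_k\ge1/2$ on $[(2+\varepsilon)\sqrt k,\infty)$. By (10),

$$\int_0^\infty\mu T_k\ge\int_{(2+\varepsilon)\sqrt k}^\infty\mu T_k\ge(2\lambda)^{-1}e^{-\kappa/2-(2+\varepsilon)\lambda\sqrt k}.\tag{12}$$

*Step 4: the lower bound in (a).* Take $\varepsilon=1/4$. By (2), (11) and (12), there is $C_2$ such that $\mathcal E_k\ge e^{-3\sqrt{k\kappa}}$ for all $k\ge C_2\kappa$.

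Let $c_2$ be the constant of Theorem 2(a). For $k\le c_2\kappa$, that theorem gives $\overline{\mathcal E}_k\ge\Psi_C(k,\kappa)$ for any $C\ge c_2^{-1/2}$. For $k>c_2\kappa$, the order $\max(k,\lceil C_2\kappa\rceil)$ is $O(k)$, so $\overline{\mathcal E}_k\ge e^{-C_3\sqrt{k\kappa}}$. In this range, concavity of the logarithm gives

$$-\log\Psi_C(k,\kappa)\ge\tfrac23\sqrt{c_2}\,\log(1+C/\sqrt{c_2})\,\sqrt{k\kappa}.$$

This exceeds $C_3\sqrt{k\kappa}$ for large $C$, proving (a).

*Step 5: part (b).* Restrict $\kappa$ to a compact set, and put $\dot f=-\partial_\kappa(f/V)$ and $\dot\mu=-\partial_\kappa(\mu/V)$. Then $-\partial_\kappa\mathcal E_k=\sqrt{2\pi}\,\Delta_k(\dot fe^{z^2/2})$. On $|v|\le\lambda$, both $f$ and $\dot f$ are $O\{(1+|u|)e^{-\lambda|u|}\}$. Lemma 4 with $\rho=\lambda/(1+2\varepsilon)$ and arbitrarily small $\varepsilon$ gives both upper bounds. The lower bound for $\mathcal E_k$ follows from (11) and (12).

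Differentiation in $\kappa$ multiplies the $j$th term of $\mu/V$ by $O\{(1+j)(1+|x+s_j|)\}$. Termwise integration therefore gives $\dot f=\phi*\dot\mu$ and $\int\phi|\dot\mu|=O(1)$. Also, $\dot f$ decays double exponentially as $u\to-\infty$ in the strip $|v|\le3\lambda/2$. So Step 3 applies to this pair and yields

$$-\partial_\kappa\mathcal E_k=\int_0^\infty\dot\mu T_k+O\big(e^{-5\lambda\sqrt k/2}\big).$$

The function $S$ is smooth in $(\kappa,y)$ and bounded below on the relevant set. Hence $\dot\mu(x)=\{x/(2\lambda)+O(1)\}\mu(x)/V$ for $x\ge0$. It follows that $\dot\mu\ge\mu/V$ beyond some fixed $x_0$. The interval $[0,x_0]$ contributes $O\{(x_0^2/2)^k/k!\}$, and (12) completes the proof. □

### B.6 Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We have the identity

$$\log\widetilde\pi^{\mathtt{AQ}}(\boldsymbol y;\boldsymbol\theta)-\log\pi(\boldsymbol y;\boldsymbol\theta)=\sum_{i=1}^M\log\{1-\mathcal E_k(d_i+\nu)\}.$$

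By Theorem 3(b), this is $o(M)$ uniformly near $\boldsymbol\theta^*$. On any small fixed sphere about $\boldsymbol\theta^*$, the exact log-likelihood lies below its central value by a positive multiple of $M$, with probability tending to one. The same then holds for the approximation, which gives consistent local maximizers.

Let $e_\nu$ be the coordinate vector of $\nu$. Subtracting the two score equations, and applying the uniform law of large numbers to the exact Hessian, gives

$$\{\mathcal I+o_p(1)\}(\widetilde{\boldsymbol\theta}-\widehat{\boldsymbol\theta})=e_\nu\,\frac1M\sum_{i=1}^M\frac{-\partial_\kappa\mathcal E_k(d_i+\widetilde\nu)}{1-\mathcal E_k(d_i+\widetilde\nu)}.$$

By Theorem 3(b), all summands are positive with probability tending to one. Also $d_*\le d_i\le m$, and the proportion of groups with $d_i=d_*$ has a positive limit. Since $\widetilde\nu\xrightarrow{p}\nu^*$, the average is $\exp\{-(2+o_p(1))\sqrt{k\kappa_*}\}$. The two implications follow by comparing this with $M^{-1/2}$ and using $\widehat{\boldsymbol\theta}-\boldsymbol\theta^*=O_p(M^{-1/2})$. □

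*Proof of Corollary 1.* Extend $\chi_c(k)=k\log(1+c\sqrt{\kappa/k})$ to real $k>0$. For integer $k$,

$$\tfrac23\chi_c(k)\le-\log\Psi_c(k,\kappa)\le2\chi_c(k).$$

By concavity, $\chi_c(Tk)\ge\sqrt T\,\chi_c(k)$ for $T\ge1$. In view of Theorems 1(b) and 3(a), it suffices to show that $\chi_c(k^*)\asymp\Lambda$ for each fixed $c$.

If $\kappa\le\Lambda$, then $k^*\asymp\Lambda^2/\kappa\ge\kappa$, so $\chi_c(k^*)\asymp\sqrt{k^*\kappa}\asymp\Lambda$. If $u=\kappa/\Lambda>1$, then $k^*\asymp\Lambda/\log(2+u)$ and $\kappa/k^*\asymp u\log(2+u)$. Hence $\chi_c(k^*)\asymp k^*\log(2+u)\asymp\Lambda$. □
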